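# A short proof of the subdifferential formula for the supremum of a subsmooth family

Claude

*Autonomous unpublished manuscript*

**Abstract** Zheng and Ng proved that, for a compactly indexed, jointly continuous, subsmooth and locally Lipschitz family of functions on a Banach space, the Clarke subdifferential of the supremum is the weak\*-closed convex hull of the active subdifferentials, and that the closure is unnecessary in finite dimensions. We give a short proof of both statements which uses no mean value theorem and no limits of indices or subgradients. We also show that the Lipschitz assumption follows from the other assumptions, and we deduce the dual characterization of sharp minima for subsmooth infinite optimization problems.

**Keywords** Subsmoothness · Supremum function · Clarke subdifferential · Infinite optimization · Sharp minima

**Mathematics Subject Classification** 49J52 · 90C30 · 90C34

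## 1 Introduction

A system of constraints $\phi_y(x)\le 0$ $(y\in Y)$ is equivalent to a single constraint on the function

$$\Phi(x):=\sup\{\phi_y(x):\ y\in Y\},\qquad x\in X. \tag{1.1}$$

Optimality conditions in semi-infinite and infinite optimization therefore depend on a description of the subdifferential of $\Phi$. Our standing assumptions are those of Zheng and Ng [13]:

- $X$ is a real Banach space with dual $X^*$, the closed unit balls are $B_X$ and $B_{X^*}$, and $B(x,r)$ is an open ball;
- $Y$ is a nonempty compact topological space, not necessarily metrizable;
- $(x,y)\mapsto\phi_y(x)$ is a continuous real-valued function on $X\times Y$.

Thus $\Phi$ is finite and lower semicontinuous, and each set of active indices $Y(x):=\{y\in Y:\ \phi_y(x)=\Phi(x)\}$ is nonempty.

The subdifferential of $\Phi$ is described by Danskin's theorem [5] for smooth data and by the Ioffe–Tikhomirov theorem [7] for convex data. Clarke [2, Theorem 2.1] treated regular Lipschitz functions on $\mathbb R^n$ whose generalized gradients are jointly upper semicontinuous. For general Lipschitz data he gave an upper estimate in terms of Radon measures [3, Theorem 2.8.2]. Mordukhovich and Nghia [8] and Pérez-Aros [10] obtained estimates for arbitrary index sets in Asplund spaces.

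Building on the subsmooth sets of Aussel, Daniilidis and Thibault [1], Zheng and Ng introduced subsmooth families of functions. The central result of their paper [13, Theorems 3.1 and 3.2] is that, if the family is subsmooth and locally Lipschitz at $a$, then

$$\partial\Phi(a)=\overline{\mathrm{co}}^{w^*}\Big(\bigcup_{y\in Y(a)}\partial\phi_y(a)\Big) \tag{1.2}$$

and, when $X$ is also finite dimensional,

$$\partial\Phi(a)=\mathrm{co}\Big(\bigcup_{y\in Y(a)}\partial\phi_y(a)\Big). \tag{1.3}$$

The difficulty lies in the inclusion $\subset$ in (1.2). The proof in [13] takes a sequence realizing the Clarke derivative of $\Phi$ and applies Lebourg's mean value theorem along it. It then extracts convergent subnets of indices and of subgradients, and identifies the weak\* limit. A second limiting argument, on Carathéodory representations, gives (1.3). As noted in [13], for metrizable $Y$ one can instead start from Clarke's integral estimate. Another possible route is to pass to approximately convex functions [4, 9] by a mean value inequality, establish the regularity of $\Phi$, and then prove a Danskin-type formula.

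The proof below needs none of these steps. Subsmoothness places one subgradient between a backward and a forward difference quotient, up to a small error. The backward quotient bounds that of $\Phi$. A strict bound on the forward quotient is an open condition, so the compactness of $Y$ carries it from $a$ to all nearby points. The only tools are the separation theorem and the basic properties of the Clarke subdifferential. The comparison of quotients is an approximate form of the monotonicity of the slopes of a convex function, familiar from approximate convexity [9], and covering arguments are standard in the convex case. Our contribution is to combine the two so that they bound the Clarke derivative of $\Phi$ directly. Subsmooth functions are also treated in Thibault's monograph [11], with which we have not been able to compare our argument.

In Sect. 3 we prove Theorems 3.1 and 3.2 of [13] in full, and then show separately that their Lipschitz assumption is redundant. In Sect. 4 we apply them to sharp minima. We do not reprove the Lagrange multiplier rule or the results on weak sharp minima in [13].

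## 2 Preliminaries

Let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and finite at $x$. As in [13], we put

$$f^\circ(x;h):=\lim_{\varepsilon\downarrow0}\ \limsup_{z\to x,\ f(z)\to f(x),\ t\downarrow0}\ \inf_{w\in h+\varepsilon B_X}\frac{f(z+tw)-f(z)}{t} \tag{2.1}$$

and define the Clarke subdifferential by

$$\partial f(x):=\{x^*\in X^*:\ \langle x^*,h\rangle\le f^\circ(x;h)\ \ \forall h\in X\}.$$

Three elementary facts suffice for the proofs of (1.2) and (1.3).

**(F1)** Suppose that for each $\varepsilon>0$ one has $\langle x^*,v-x\rangle\le f(v)-f(x)+\varepsilon\|v-x\|$ for all $v$ near $x$. Then $x^*\in\partial f(x)$. (Take $z=x$ in (2.1).)

**(F2)** If $f$ is $L$-Lipschitz near $x$, then $\emptyset\ne\partial f(x)\subset LB_{X^*}$ and

$$f^\circ(x;h)=\limsup_{z\to x,\ t\downarrow0}\frac{f(z+th)-f(z)}{t}=\max_{x^*\in\partial f(x)}\langle x^*,h\rangle$$

(see [3, Proposition 2.1.2 and Sect. 2.9]).

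**(F3)** An open subset of $X\times Y$ containing $\{a\}\times Y$ contains $B(a,\rho)\times Y$ for some $\rho>0$. (This is the tube lemma: cover $\{a\}\times Y$ by finitely many open rectangles inside the set.)

The supplementary results, Proposition 3.1 and Theorem 4.1, also use the sum rule [3, Sect. 2.9]:

$$\partial(f+g)(x)\subset\partial f(x)+\partial g(x)\quad\text{if } g \text{ is Lipschitz near } x. \tag{2.2}$$

The next lemma is well known and is needed only for Proposition 3.1.

**Lemma 2.1** *If $g:X\to\mathbb R$ is continuous, then $\{u\in X:\ \partial g(u)\neq\emptyset\}$ is dense in $X$.*

*Proof* Let $x\in X$, and let $\sigma>0$ be so small that $g$ is bounded below on $E:=x+\sigma B_X$. Choose $k$ with $k\sigma>g(x)-\inf_E g$. Ekeland's principle [6] gives $u\in E$ which minimizes $g+k\|\cdot-u\|$ over $E$ and satisfies $g(u)+k\|u-x\|\le g(x)$. Then $\|u-x\|<\sigma$, so $u$ is a local minimizer on $X$. By (F1) and (2.2), $0\in\partial g(u)+kB_{X^*}$. □

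## 3 The supremum of a subsmooth function family

We recall two notions from [13].

**Definition 3.1** The family $\{\phi_y:\ y\in Y\}$ is *subsmooth at* $a\in X$ if to each $\varepsilon>0$ there corresponds $\delta(\varepsilon)>0$ such that

$$\langle u^*,x-u\rangle\le\phi_y(x)-\phi_y(u)+\varepsilon\|x-u\| \tag{3.1}$$

for all $x,u\in B(a,\delta(\varepsilon))$, $y\in Y$ and $u^*\in\partial\phi_y(u)$.

The family is *locally Lipschitz at* $a$ if there are $L,r>0$ such that every $\phi_y$ is $L$-Lipschitz on $B(a,r)$. In this case $\Phi$ is also $L$-Lipschitz on $B(a,r)$. The definition in [13] requires such constants only for a neighborhood of each index; a finite subcover of $Y$ shows that this is equivalent.

Write

$$G:=\bigcup_{y\in Y(a)}\partial\phi_y(a)\qquad\text{and}\qquad C:=\overline{\mathrm{co}}^{w^*}G.$$

**Theorem 3.1** *Let $\{\phi_y:\ y\in Y\}$ be subsmooth at $a$. Then $C\subset\partial\Phi(a)$, and for every $\varepsilon>0$*

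$$\langle x^*,x-a\rangle\le\Phi(x)-\Phi(a)+\varepsilon\|x-a\|\qquad\forall x\in B(a,\delta(\varepsilon)),\ \forall x^*\in C. \tag{3.2}$$

*If the family is also locally Lipschitz at $a$, then $\partial\Phi(a)=C$.*

*Proof* For $x^*\in G$, the inequality in (3.2) follows from (3.1) with $u=a$, because $\phi_y\le\Phi$ with equality at $a$ for $y\in Y(a)$. For fixed $x$ and $\varepsilon$ this inequality defines a weak\*-closed convex set of functionals, so it holds on $C$. By (F1), $C\subset\partial\Phi(a)$.

Now let every $\phi_y$ be $L$-Lipschitz on $B(a,r)$, and let $x_0^*\notin C$. Since $C\neq\emptyset$ by (F2), the separation theorem gives a unit vector $h\in X$, $c\in\mathbb R$ and $\varepsilon>0$ such that

$$\sup_{x^*\in C}\langle x^*,h\rangle<c<c+2\varepsilon<\langle x_0^*,h\rangle .$$

Shrink $r$ so that $2r\le\delta(\varepsilon)$, and put

$$V:=\{(u,y)\in X\times Y:\ \phi_y(u+sh)<\Phi(u)+cs\ \text{ for some } s\in(0,r)\}.$$

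This set is open because $\Phi$ is lower semicontinuous. It contains $(a,y)$ for every $y\in Y$, since any sufficiently small $s$ works: for $y\in Y(a)$ because $\phi_y^\circ(a;h)<c$ by (F2), and for $y\notin Y(a)$ because $\phi_y(a)<\Phi(a)$. By (F3), $B(a,\rho)\times Y\subset V$ for some $\rho\in(0,r)$.

Let $u\in B(a,\rho)$ and $t\in(0,r)$. Pick $y\in Y(u)$, $u^*\in\partial\phi_y(u)$, and an $s$ witnessing $(u,y)\in V$. Applying (3.1) with $x=u-th$ and with $x=u+sh$, we get

$$
\begin{aligned}
\frac{\Phi(u)-\Phi(u-th)}{t}&\le\frac{\phi_y(u)-\phi_y(u-th)}{t}\le\langle u^*,h\rangle+\varepsilon\\
&\le\frac{\phi_y(u+sh)-\phi_y(u)}{s}+2\varepsilon<c+2\varepsilon .
\end{aligned}
$$

Put $u=z+th$ and let $z\to a$ and $t\downarrow0$. This gives $\Phi^\circ(a;h)\le c+2\varepsilon<\langle x_0^*,h\rangle$, so $x_0^*\notin\partial\Phi(a)$. □

**Theorem 3.2** *Let $\{\phi_y:\ y\in Y\}$ be subsmooth and locally Lipschitz at $a$, and let $X$ be finite dimensional. Then $\partial\Phi(a)=\mathrm{co}\,G$.*

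*Proof* A pair $(y,x^*)$ satisfies $y\in Y(a)$ and $x^*\in\partial\phi_y(a)$ if and only if

$$\Phi(a)+\langle x^*,x-a\rangle\le\phi_y(x)+\varepsilon\|x-a\|\qquad\forall\varepsilon>0,\ \forall x\in B(a,\delta(\varepsilon)).$$

Necessity is (3.1) with $u=a$. For sufficiency, take $x=a$ to get $y\in Y(a)$, and then use (F1). These pairs therefore form a closed subset of the compact space $Y\times LB_{X^*}$, so their projection $G$ is compact. In finite dimensions the convex hull of a compact set is compact. Hence $\mathrm{co}\,G=C$, and Theorem 3.1 applies. □

*Remark* These two proofs use only that each $\phi_y$ is continuous and that $(x,y)\mapsto\phi_y(x)$ is upper semicontinuous. Both theorems thus remain true with these conditions in place of joint continuity.

We return to the standing assumptions and show that the Lipschitz condition is automatic. The corresponding property of a single approximately convex function is due to Ngai, Luc and Théra [9].

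**Proposition 3.1** *If $\{\phi_y:\ y\in Y\}$ is subsmooth at $a$, then it is locally Lipschitz at $a$. Consequently, subsmoothness at $a$ implies (1.2), and it implies (1.3) when $X$ is finite dimensional.*

*Proof* By (F3) there is $r>0$ such that $2r\le\delta(1)$ and $|\phi_y(x)-\phi_y(a)|<1$ for all $(x,y)\in B(a,2r)\times Y$. Fix $y\in Y$, and let $u\in B(a,r)$ and $u^*\in\partial\phi_y(u)$. Taking $\varepsilon=1$ and $x=u+re$ in (3.1), with $e$ any unit vector, gives $\|u^*\|\le1+2/r$. Using (3.1) once more, we obtain

$$\phi_y(u)-\phi_y(x)\le(2+2/r)\|x-u\|\qquad\forall x\in B(a,r).$$

By Lemma 2.1 and continuity, this inequality extends from the points where $\partial\phi_y(u)\neq\emptyset$ to all $u\in B(a,r)$. Interchanging $x$ and $u$ shows that $\phi_y$ is $(2+2/r)$-Lipschitz on $B(a,r)$. □

## 4 Sharp minima of subsmooth infinite optimization problems

Let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and let $A\subset X$ be closed. Consider

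$$\min f(x)\quad\text{subject to}\quad x\in A\ \text{ and }\ \phi_y(x)\le0\ \ \forall y\in Y. \tag{OP}$$

Fix a feasible point $\bar x$ with $f(\bar x)<+\infty$, and put

$$\Psi(x):=\max\{\Phi(x),0\},\qquad P(x):=f(x)+\Psi(x)+d(x,A).$$

Following [13], call $\bar x$ a *sharp minimum* of (OP) if, for some $\eta>0$, one has $\eta\|x-\bar x\|\le P(x)-P(\bar x)$ for all $x$ near $\bar x$.

Let $N(A,u)$ denote the Clarke normal cone. By [3, Proposition 2.4.2] and (F2),

$$\partial d(\cdot,A)(\bar x)\subset N(A,\bar x)\cap B_{X^*}. \tag{4.1}$$

The function $f$ is subsmooth at $\bar x$ if it satisfies the condition of Definition 3.1 with $f$ in place of $\phi_y$ and $a=\bar x$. The set $A$ is subsmooth at $\bar x$ if, for each $\varepsilon>0$, one has $\langle w^*,z-u\rangle\le\varepsilon\|z-u\|$ for all $z,u\in A$ near $\bar x$ and all $w^*\in N(A,u)\cap B_{X^*}$. Finally, put

$$Y_0:=\{y\in Y:\ \phi_y(\bar x)=0\},\qquad K:=\overline{\mathrm{co}}^{w^*}\Big(\{0\}\cup\bigcup_{y\in Y_0}\partial\phi_y(\bar x)\Big).$$

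The following characterization is that of [13, Theorems 4.3 and 5.2]. There the family is further assumed to be locally Lipschitz at $\bar x$ and subsmooth at all nearby points, and the proof goes through weak sharp minima.

**Theorem 4.1** *Let $f$, $A$ and $\{\phi_y:\ y\in Y\}$ be subsmooth at $\bar x$. Then $\bar x$ is a sharp minimum of* (OP) *if and only if, for some $\eta>0$,*

$$\eta B_{X^*}\subset D:=\partial f(\bar x)+K+\big(N(A,\bar x)\cap B_{X^*}\big). \tag{4.2}$$

*If $X$ is finite dimensional, the closure in the definition of $K$ can be omitted.*

*Proof* Adjoin to $Y$ an isolated index carrying the zero function. The enlarged family is subsmooth at $\bar x$ and has supremum $\Psi$. Its active indices at $\bar x$ are the new index and those in $Y_0$. By Proposition 3.1 and Theorem 3.1, $\Psi$ is Lipschitz near $\bar x$ and $\partial\Psi(\bar x)=K$. Theorem 3.2 gives the assertion about the closure.

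If $\bar x$ is a sharp minimum with constant $\eta$, then (F1), (2.2) and (4.1) give $\eta B_{X^*}\subset\partial P(\bar x)\subset D$.

Conversely, assume (4.2) and let $\varepsilon:=\eta/5$. We first estimate the normal term, as in [12, Proposition 2.1]. Let $x$ be near $\bar x$, let $w^*\in N(A,\bar x)\cap B_{X^*}$, and let $z\in A$ satisfy $\|x-z\|\le\|x-\bar x\|$. Then $\|z-\bar x\|\le2\|x-\bar x\|$, so the subsmoothness of $A$ yields

$$\langle w^*,x-\bar x\rangle\le\|x-z\|+2\varepsilon\|x-\bar x\|.$$

Taking the infimum over such $z$ replaces $\|x-z\|$ by $d(x,A)$. Add to this the subsmoothness inequality for $f$ at $\bar x$ and (3.2) for the enlarged family. On a neighborhood of $\bar x$ independent of $x^*$, we obtain

$$\langle x^*,x-\bar x\rangle\le P(x)-P(\bar x)+4\varepsilon\|x-\bar x\|\qquad\forall x^*\in D.$$

The supremum over $x^*\in\eta B_{X^*}$ now gives $\frac{\eta}{5}\|x-\bar x\|\le P(x)-P(\bar x)$. □
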